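\documentclass[aps,prx,onecolumn,nofootinbib]{revtex4-2}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bO}{\mathbf{O}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bDelta}{\bm{\Delta}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bx}{\bm{x}}
\newcommand{\NTK}{\widehat{\Theta}^{\alpha\beta}_L}
\newcommand{\normF}[1]{\bigl\lVert #1\bigr\rVert_{\mathrm{F}}}
\DeclareMathOperator{\Tr}{Tr}
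\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Rotational invariance ties the Neural Tangent Kernel to correlation at criticality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Combette, Pustelnik and Venaille showed that the Neural Tangent Kernel (NTK) of a critically initialized network becomes proportional to the output correlation when the width, and then the depth, tend to infinity. Their derivation rests on asymptotic freeness and on second moments of sums of Jacobian products. We give a short proof that starts from the finite network and uses neither. The diagonal of a rotationally invariant random matrix is nearly constant, so its trace against any diagonal matrix factorizes, however dependent the two may be. This reduces the NTK to two scalar recursions, which are solved by dividing by the pre-activation variance. For orthogonal weights, the proof covers every output dimension up to the width and gives rates in the depth.
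\end{abstract}
\maketitle

\section{Research overview}

\noindent\textbf{Context.} The correlation between the representations of two inputs describes what a deep network retains of its data, and the Neural Tangent Kernel describes how it starts to learn. Combette, Pustelnik and Venaille \cite{CPV} found that, at criticality, the first determines the second. Their main result is
\[
\Theta_L^{\alpha\beta}\xrightarrow{L\to\infty}\frac{\rho_\infty^{\alpha\beta}}{A\sigma_w^2}\,\bI_n .
\]
Here $\Theta_L^{\alpha\beta}$ is the NTK block of two inputs, $\rho_\infty^{\alpha\beta}$ their limiting correlation, $n$ the output dimension, $\sigma_w^2$ the weight variance, and $A$ a Taylor coefficient of the activation. The limit is \emph{sequential}: the width $N$ diverges before the depth $L$. For orthogonal weights, $n$ may grow with $N$, and the squared Frobenius deviation is estimated in \cite{CPV} as $n^2/(NL)$. A proof has to deal with both limits.\\

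\noindent\textit{Focus on width --} The difficulty is that the same weights act in the forward pass and in the Jacobians. For fixed $n$, Jacot, Gabriel and Hongler \cite{Jacot} avoided it by sending the widths to infinity one at a time. Yang \cite{YangII} treated simultaneous widths with tensor programs, and Huang, Du and Xu \cite{Huang} considered orthogonal weights. For $n=N$ and a single input, Hayase and Karakida \cite{HK} analyzed the layer-to-layer recursion of the NTK by free convolution. The derivation in \cite{CPV} expands the NTK into Jacobian products, invokes the freeness theorems of \cite{YangIII,CH}, obtains a variance rule for rectangular products from free cumulants, and evaluates a double sum over layers.\\

\noindent\textit{Focus on depth --} The $1/\ell$ decay of the variance at criticality is described in \cite{RYH,Hanin}, and the algebraic decay of the Jacobians in \cite{Doshi}. The case $\alpha=\beta$ of the limit above, for fixed $n$, is due to Roberts, Yaida and Hanin \cite{RYH}. The convergence of the correlation to an input-dependent limit is derived in \cite{CPV}. Large-depth rates were extracted from the scalar NTK recursion by Hayou, Doucet and Rousseau \cite{Hayou}, in regimes where the limiting kernel is trivial.\\

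\noindent\textbf{Contribution.} We prove the result of \cite{CPV} without assuming any theorem on wide networks and without forming a product of Jacobians. Two observations make this possible. First, one elementary bound on the entries of a rotationally invariant matrix replaces both freeness and the calculus of rectangular products. Second, the only term for which it does not suffice is handled by $2a^2b^2\le a^4+b^4$, and at criticality the loss in this inequality is summable over the layers.

The entry bound is a standard computation, contained for instance in the formulas of \cite{CS}. Invariance is also the starting point of Collins and Hayase \cite{CH}, who use rotations fixing the hidden units to separate the weights from the activations. What we add is that no separation is needed here.\\

\noindent\textbf{Outline.}
\begin{itemize}
\item Section~\ref{sec:background} fixes the model and the exact recursion of the NTK.
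\item Section~\ref{sec:invariance} proves the entry bound.
\item Section~\ref{sec:width} deduces one recursion for the mean of the NTK spectrum and one for its spread.
\item Section~\ref{sec:depth} solves them and reaches the main result, Eqs.~\eqref{eq:two-bounds} and \eqref{eq:main}. It then examines the output scalings of \cite{CPV}.
\end{itemize}
Two routine facts, a moment bound and a law of large numbers, are proved in the Appendix.

\section{Background and Preliminaries}\label{sec:background}

\subsection{Network, activation function and initialization}

\noindent\textbf{Architecture and dataset.} We take finitely many deterministic inputs $\bx^\alpha\in\R^N$ whose overlaps $\bx^{\alpha\top}\bx^\beta/N$ converge to $K_0^{\alpha\beta}$ as $N\to\infty$, with $K_0^{\alpha\alpha}>0$. Their norms may differ. The pre-activations are
\[
\bz_1=\frac{1}{\sqrt N}\bW_1\bx,\qquad \bz_{\ell+1}=\frac{1}{\sqrt N}\bW_{\ell+1}\phi(\bz_\ell),\qquad \bW_\ell\in\R^{N\times N},
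\]
and the output consists of the first $n\le N$ coordinates of $\bz_L$. As in \cite{CPV}, the critical network has no bias parameters.\\

\noindent\textbf{Activation function.} We assume the following, which holds for \texttt{sine} and \texttt{tanh}.
\begin{itemize}
\item[\textbf{H1}] $\phi$ is bounded and differentiable, and equals $\sum_{p\ge1}\phi_px^p/p!$ near $0$, with $\phi_1>0$, $\phi_2=0$ and $A:=-\phi_3/\phi_1>0$.
\item[\textbf{H2}] $K\mapsto K^{-1}\E_{z\sim\mathcal N(0,K)}[\phi(z)^2]$ is strictly decreasing on $(0,\infty)$.
\item[\textbf{R}] $\phi'$ is continuous almost everywhere and polynomially bounded.
\end{itemize}
The first two are hypotheses of \cite{CPV}, together with the conditions on $\phi_2,\phi_3$ imposed there at criticality. We do not need its hypotheses H3 and H4. Condition \textbf{R} is implicit in \cite{CPV}: the freeness theorem used there for orthogonal weights requires $\phi'$ to be almost everywhere continuous and bounded (assumptions (a4) and (a5) of \cite{CH}).\\

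\noindent\textbf{Initialization.} We set $\bW_\ell=\sigma_w\sqrt N\,\bQ_\ell$ at the critical value $\sigma_w=1/\phi_1$. The $\bQ_\ell$ are independent. They are either Haar distributed on $O(N)$ (\emph{orthogonal} case) or have independent $\mathcal N(0,1/N)$ entries (\emph{Gaussian} case). In terms of $\psi(x):=\phi(x)/\phi_1=x-\frac A6x^3+\cO(x^4)$, the network reads
\[
\bz_\ell=\bQ_\ell\bh_\ell,\qquad \bh_1=\sigma_w\bx,\qquad \bh_{\ell+1}=\psi(\bz_\ell).
\]

\subsection{Correlation and Neural Tangent Kernel: definitions}

We fix two inputs $\alpha,\beta$, possibly equal.\\

\noindent\textbf{Covariance and correlation.} Let $\langle\cdot\rangle_\ell$ be the average over a centered Gaussian pair $(u,v)$ with variances $K_\ell^{\alpha\alpha},K_\ell^{\beta\beta}$ and covariance $K_\ell^{\alpha\beta}$. These numbers are defined recursively, for all pairs of inputs, by
\begin{equation}\label{eq:K}
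K_1^{\alpha\beta}=\sigma_w^2K_0^{\alpha\beta},\qquad K_{\ell+1}^{\alpha\beta}=\langle\psi(u)\psi(v)\rangle_\ell .
\end{equation}
All variances are positive. We put
\[
s_\ell=\sqrt{K_\ell^{\alpha\alpha}K_\ell^{\beta\beta}},\qquad \rho_\ell^{\alpha\beta}=K_\ell^{\alpha\beta}/s_\ell\in[-1,1].
\]

\noindent\textbf{Neural Tangent Kernel.} Let $\theta$ collect all the weights, and define the $N\times N$ matrices
\[
\bT_\ell=\sigma_w^2\,\frac{\partial\bz_\ell^\alpha}{\partial\theta}\Bigl(\frac{\partial\bz_\ell^\beta}{\partial\theta}\Bigr)^{\!\top},\qquad \bD_\ell^\alpha=\diag[\psi'(\bz_\ell^\alpha)].
\]
The empirical NTK block $\NTK$ is the upper left $n\times n$ corner of $\bT_L/\sigma_w^2$. Separating the last layer from the earlier ones, the chain rule gives the usual forward recursion \cite{Jacot,HK,RYH}:
\begin{equation}\label{eq:T}
\bT_1=\frac{\bh_1^{\alpha\top}\bh_1^\beta}{N}\,\bI,\qquad
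\bT_{\ell+1}=\frac{\bh_{\ell+1}^{\alpha\top}\bh_{\ell+1}^\beta}{N}\,\bI+\bQ_{\ell+1}\bM_\ell\bQ_{\ell+1}^\top,\qquad \bM_\ell:=\bD_\ell^\alpha\bT_\ell\bD_\ell^\beta .
\end{equation}

\noindent\textbf{Traces and averages.} For an $N\times N$ matrix we write
\[
\tr\bX=\tfrac1N\Tr\bX,\qquad \|\bX\|^2=\tr(\bX\bX^\top),\qquad \bX^\circ=\bX-(\tr\bX)\bI .
\]
Note that $\|\bX^\circ\|\le\|\bX-\lambda\bI\|$ for every scalar $\lambda$. The unnormalized Frobenius norm is $\|\cdot\|_{\mathrm F}$. The relation $\xi\simeq\eta$ means that $\xi-\eta\to0$ in probability as $N\to\infty$ at fixed depth. The Appendix proves the following for both initializations.
\begin{itemize}
\item[\textbf{F1}] If $\bX$ is a fixed polynomial in the matrices $\bD^\alpha_\ell,\bD^\beta_\ell,\bT_\ell,\bT_\ell^\circ$ and their transposes, then every moment of $\tr\bX$ and of $\|\bX\|$ is bounded in $N$.
\item[\textbf{F2}] If $f(u,v)$ is a polynomial in $\psi(u),\psi(v),\psi'(u),\psi'(v)$, then $\frac1N\sum_if(z^\alpha_{\ell,i},z^\beta_{\ell,i})\simeq\langle f\rangle_\ell$.
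\end{itemize}
By \textbf{F1} and uniform integrability, relations $\simeq$ between such traces can be multiplied, and they also hold in mean square.

\subsection{Aim of this work}

We want to show that $\rho_\ell^{\alpha\beta}$ has a limit $\rho_\infty^{\alpha\beta}$ and that $\NTK$ approaches $\rho_\infty^{\alpha\beta}\bI_n/(A\sigma_w^2)$. We do so by following two numbers through the layers: the mean $\tr\bT_\ell$ and the spread $\|\bT_\ell^\circ\|^2$.

\section{Rotational invariance in place of asymptotic freeness}\label{sec:invariance}

Call a random matrix $\bX$ \emph{invariant} if $\bO\bX\bO^\top$ has the law of $\bX$ for every fixed $\bO\in O(N)$. In \eqref{eq:T}, the matrix $\bQ_{\ell+1}$ is independent of everything else on the right-hand side, and has the same law as $\bO\bQ_{\ell+1}$. Hence every $\bT_\ell$ is invariant. So are $\bT_\ell^\circ$, $\bT_\ell^\circ\bT_\ell^{\circ\top}$ and $\bT_\ell^{\circ\top}\bT_\ell^\circ$.\\

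\noindent\textbf{Entry bound.} For $N\ge2$, every invariant $\bX$ with $\E\|\bX\|^2<\infty$ satisfies
\begin{equation}\label{eq:entry}
\E\bigl[(X^\circ_{ij})^2\bigr]\le\frac2N\,\E\|\bX^\circ\|^2\qquad\text{for all }i,j.
\end{equation}
To prove this, we may assume $\tr\bX=0$. By permutation invariance, the off-diagonal entries have a common mean square $w$, and $N(N-1)w\le N\,\E\|\bX\|^2$. This settles the case $i\ne j$. Next, passing from the basis vectors $e_i,e_j$ to $(e_i\pm e_j)/\sqrt2$ shows that $X_{ii}-X_{jj}$ has the law of $X_{ij}+X_{ji}$, whose mean square is at most $4w$. The diagonal entries are identically distributed and sum to zero, so
\[
2N^2\,\E[X_{11}^2]=\sum_{i,j}\E\bigl[(X_{ii}-X_{jj})^2\bigr]\le4N(N-1)w\le4N\,\E\|\bX\|^2 .
\]
This settles the case $i=j$.\\

\noindent\textbf{Factorization of traces.} Let $\bDelta$ be a random diagonal matrix, \emph{with arbitrary dependence on $\bX$}. Since $\tr(\bX\bDelta)-\tr\bX\,\tr\bDelta=\frac1N\sum_iX_{ii}^\circ\Delta_{ii}$, the Cauchy--Schwarz inequality and \eqref{eq:entry} give
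\begin{equation}\label{eq:factor}
\E\bigl|\tr(\bX\bDelta)-\tr\bX\,\tr\bDelta\bigr|\le\Bigl(\frac2N\,\E\|\bX\|^2\;\E\|\bDelta\|^2\Bigr)^{1/2}.
\end{equation}
Thus $\tr(\bX\bDelta)\simeq\tr\bX\,\tr\bDelta$ whenever both matrices are covered by \textbf{F1}.

\section{Large width limit: two scalar recursions for the NTK}\label{sec:width}

The recursions involve three Gaussian averages:
\[
\chi_\ell=\langle\psi'(u)\psi'(v)\rangle_\ell,\qquad
\kappa_\ell=\tfrac12\langle\psi'(u)^4+\psi'(v)^4\rangle_\ell,\qquad
\omega_\ell=\bigl\langle(\psi'(u)\psi'(v)-1)^2\bigr\rangle_\ell .
\]

\noindent\textbf{Mean.} By \eqref{eq:factor} and \textbf{F2},
\[
\tr\bM_\ell=\tr(\bT_\ell\bD_\ell^\beta\bD_\ell^\alpha)\simeq\chi_\ell\tr\bT_\ell .
\]
Moreover $\tr(\bQ_{\ell+1}\bM_\ell\bQ_{\ell+1}^\top)\simeq\tr\bM_\ell$. In the orthogonal case this is an equality. In the Gaussian case, given $\bM_\ell$, the left side is an average of $N$ independent quadratic forms, each with mean $\tr\bM_\ell$ and variance at most $2\|\bM_\ell\|^2/N$. Finally, the scalar term in \eqref{eq:T} tends to $K_{\ell+1}^{\alpha\beta}$ by \textbf{F2}. By induction,
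\begin{equation}\label{eq:mean}
\tr\bT_\ell\simeq\vartheta_\ell,\qquad\text{where}\quad \vartheta_1=K_1^{\alpha\beta},\quad \vartheta_{\ell+1}=K_{\ell+1}^{\alpha\beta}+\chi_\ell\vartheta_\ell .
\end{equation}

\noindent\textbf{Spread under orthogonal initialization.} Here \eqref{eq:T} gives $\|\bT_{\ell+1}^\circ\|=\|\bM_\ell^\circ\|$. We drop the index $\ell$ on $\bD$, and set $t=\tr\bT_\ell$, $\bE=\bT_\ell^\circ$ and $\bDelta=\bD^\alpha\bD^\beta-\bI$. Then $\bM_\ell-t\bI=\bD^\alpha\bE\bD^\beta+t\bDelta$, so
\[
\|\bT_{\ell+1}^\circ\|^2\le\|\bD^\alpha\bE\bD^\beta\|^2+2t\,\tr(\bE\,\bD^\beta\bDelta\bD^\alpha)+t^2\|\bDelta\|^2 .
\]
The last term tends to $\vartheta_\ell^2\omega_\ell$ by \textbf{F2} and \eqref{eq:mean}. The middle term tends to zero by \eqref{eq:factor}, because $\tr\bE=0$. For the first term we use $2a^2b^2\le a^4+b^4$, and then \eqref{eq:factor} and \textbf{F2} again:
\begin{align*}
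\|\bD^\alpha\bE\bD^\beta\|^2&=\frac1N\sum_{i,j}(D^\alpha_{ii})^2(D^\beta_{jj})^2E_{ij}^2\\
&\le\tfrac12\tr\bigl[\bE\bE^\top(\bD^\alpha)^4\bigr]+\tfrac12\tr\bigl[\bE^\top\bE\,(\bD^\beta)^4\bigr]\simeq\kappa_\ell\|\bE\|^2 .
\end{align*}
We take expectations, as \textbf{F1} allows. The numbers $V_\ell:=\limsup_{N\to\infty}\E\|\bT_\ell^\circ\|^2$ therefore satisfy
\begin{equation}\label{eq:spread}
V_1=0,\qquad V_{\ell+1}\le\kappa_\ell V_\ell+\omega_\ell\vartheta_\ell^2 .
\end{equation}

\section{Large depth limit: the NTK follows the correlation}\label{sec:depth}

\subsection{Solving the recursions at criticality}

In this subsection $\ell\to\infty$, and implied constants depend only on $\phi$ and $K_0$.\\

\noindent\textbf{Expansion at small variance.} The function in \textbf{H2} tends to $\phi_1^2$ as $K\to0$. Hence $K_{\ell+1}^{\alpha\alpha}<K_\ell^{\alpha\alpha}$, and the continuous variance map has no positive fixed point. The variances thus decrease to zero, and so does
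\[
\epsilon_\ell:=\tfrac A2\bigl(K_\ell^{\alpha\alpha}+K_\ell^{\beta\beta}\bigr).
\]
Suppose that $f(u,v)$ is polynomially bounded and smooth near the origin. It differs from its Taylor polynomial of degree $2p-1$ by at most $C(r^{2p}+r^q)$, where $r^2=u^2+v^2$ and $q\ge2p$ is fixed. This remainder has average $\cO(\epsilon_\ell^p)$, and monomials of odd degree have average zero. Using $\psi(x)=x-\frac A6x^3+\cdots$, $\psi'(x)=1-\frac A2x^2+\cdots$ and $\langle u^3v\rangle_\ell=3K_\ell^{\alpha\alpha}K_\ell^{\alpha\beta}$, we obtain
\begin{equation}\label{eq:taylor}
\begin{aligned}
K_{\ell+1}^{\alpha\beta}&=(1-\epsilon_\ell)K_\ell^{\alpha\beta}+\cO(\epsilon_\ell^3),&\qquad \chi_\ell&=1-\epsilon_\ell+\cO(\epsilon_\ell^2),\\
\kappa_\ell&=1-2\epsilon_\ell+\cO(\epsilon_\ell^2),&\qquad \omega_\ell&=\cO(\epsilon_\ell^2).
\end{aligned}
\end{equation}

\noindent\textbf{Variance.} For two equal inputs, the first expansion becomes $1/K_{\ell+1}^{\alpha\alpha}=1/K_\ell^{\alpha\alpha}+A+\cO(K_\ell^{\alpha\alpha})$. Summing gives $K_\ell^{\alpha\alpha}\sim1/(A\ell)$. Inserting this in the error term and summing again gives $1/K_\ell^{\alpha\alpha}=A\ell+\cO(\log\ell)$. The same holds for $\beta$, so $\epsilon_\ell=\cO(1/\ell)$ and
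\begin{equation}\label{eq:s}
\frac1{s_\ell}=A\ell+\cO(\log\ell),\qquad \frac{s_{\ell+1}}{s_\ell}=1-\epsilon_\ell+\cO(\ell^{-2}).
\end{equation}

\noindent\textbf{Correlation, mean and spread.} By \eqref{eq:taylor} and \eqref{eq:s}, the damping factors in \eqref{eq:K}, \eqref{eq:mean} and \eqref{eq:spread} equal $s_{\ell+1}/s_\ell$ or its square, up to summable errors. Dividing by $s_{\ell+1}$ or $s_{\ell+1}^2$ removes them:
\begin{align}
\rho_{\ell+1}^{\alpha\beta}&=\rho_\ell^{\alpha\beta}+\cO(\ell^{-2}),\label{eq:r1}\\
\vartheta_{\ell+1}/s_{\ell+1}&=\bigl(1+\cO(\ell^{-2})\bigr)\,\vartheta_\ell/s_\ell+\rho_{\ell+1}^{\alpha\beta},\label{eq:r2}\\
V_{\ell+1}/s_{\ell+1}^2&\le\bigl(1+\cO(\ell^{-2})\bigr)\,V_\ell/s_\ell^2+\cO(\vartheta_\ell^2).\label{eq:r3}
\end{align}
By \eqref{eq:r1}, the limit $\rho_\infty^{\alpha\beta}$ exists and $\rho_\ell^{\alpha\beta}=\rho_\infty^{\alpha\beta}+\cO(1/\ell)$.

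Any sequence with $|y_{\ell+1}|\le(1+C\ell^{-2})|y_\ell|+C$ is $\cO(\ell)$, because $\prod_\ell(1+C\ell^{-2})$ converges. Applied to \eqref{eq:r2}, this gives $\vartheta_\ell/s_\ell=\cO(\ell)$, so $\vartheta_\ell$ is bounded. Applied next to \eqref{eq:r3}, it gives $V_\ell/s_\ell^2=\cO(\ell)$. Returning to \eqref{eq:r2}, the increments of $\vartheta_\ell/s_\ell$ equal $\rho_\infty^{\alpha\beta}+\cO(1/\ell)$. We sum them and use \eqref{eq:s}:
\begin{equation}\label{eq:solved}
\vartheta_L=\frac{\rho_\infty^{\alpha\beta}L+\cO(\log L)}{AL+\cO(\log L)}=\frac{\rho_\infty^{\alpha\beta}}{A}+\cO\Bigl(\frac{\log L}{L}\Bigr),\qquad V_L=\cO\Bigl(\frac1L\Bigr).
\end{equation}

\subsection{Convergence of the NTK block}

It remains to pass to the $n\times n$ corner of $\bT_L=(\tr\bT_L)\bI+\bT_L^\circ$. Let $\widehat m=\frac1n\Tr\NTK$ be the mean eigenvalue of the block, so that $\widehat m\bI_n$ is the scalar matrix closest to it. Applying \eqref{eq:entry} to the $n$ diagonal entries of the corner, and then to all its $n^2$ entries, gives
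\begin{equation}\label{eq:corner}
\E\bigl[(\sigma_w^2\widehat m-\tr\bT_L)^2\bigr]\le\frac2N\,\E\|\bT_L^\circ\|^2,\qquad
\sigma_w^4\,\E\normF{\NTK-\widehat m\bI_n}^2\le\frac{2n^2}N\,\E\|\bT_L^\circ\|^2 .
\end{equation}
The matrix $\bT_L$ does not depend on $n$. As $N\to\infty$, its normalized trace tends to $\vartheta_L$ in mean square. The quantity $\E\|\bT_L^\circ\|^2$ stays bounded by \textbf{F1}, with upper limit $V_L$ in the orthogonal case. Equations \eqref{eq:solved} and \eqref{eq:corner} therefore prove the following.\\

\noindent\textbf{Main result.} \emph{Assume \textbf{H1}, \textbf{H2} and \textbf{R}. Then $\rho_\infty^{\alpha\beta}=\lim_\ell\rho_\ell^{\alpha\beta}$ exists. There is a constant $C$, depending only on $\phi$ and $K_0$, and for each $L\ge2$ a width $N_0(L)$, such that under orthogonal initialization, for all $N\ge N_0(L)$ and all $1\le n\le N$,}
\begin{equation}\label{eq:two-bounds}
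\E\Bigl[\Bigl(\widehat m-\frac{\rho_\infty^{\alpha\beta}}{A\sigma_w^2}\Bigr)^2\Bigr]\le C\,\frac{\log^2L}{L^2},\qquad
\E\normF{\NTK-\widehat m\bI_n}^2\le C\,\frac{n^2}{NL}.
\end{equation}
\emph{Since scalar and traceless matrices are orthogonal to each other, it follows that}
\begin{equation}\label{eq:main}
\boxed{\;\E\,\Bigl\lVert\NTK-\frac{\rho_\infty^{\alpha\beta}}{A\sigma_w^2}\,\bI_n\Bigr\rVert_{\mathrm F}^2\le C\Bigl(\frac{n^2}{NL}+\frac{n\log^2L}{L^2}\Bigr).\;}
\end{equation}
\emph{Under Gaussian initialization the same bounds hold with $n^2/(NL)$ replaced by $C_Ln^2/N$, for some $C_L<\infty$.}

\subsection{Output scalings and a solvable example}\label{sec:scalings}

\noindent\textbf{Fixed output dimension.} For both initializations, \eqref{eq:mean} and \eqref{eq:corner} show that $\NTK$ tends in mean square to $\Theta_L^{\alpha\beta}=\sigma_w^{-2}\vartheta_L\bI_n$ as $N\to\infty$. Let $\Theta_L$ be the matrix of these blocks and $\bm\rho_\infty=(\rho_\infty^{\alpha\beta})_{\alpha,\beta}$. By \eqref{eq:solved},
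\[
\Theta_L^{\alpha\beta}\xrightarrow{L\to\infty}\frac{\rho_\infty^{\alpha\beta}}{A\sigma_w^2}\,\bI_n,\qquad
\Theta_L\xrightarrow{L\to\infty}\frac{1}{A\sigma_w^2}\,\bm\rho_\infty\otimes\bI_n ,
\]
with error $\cO(\log L/L)$. These are the block and global identities of \cite{CPV}.\\

\noindent\textbf{Proportional scaling.} Take orthogonal weights. If $n/N$ is bounded below, the first term in \eqref{eq:main} dominates at large depth, and we recover the estimate $\cO(n^2/(NL))$ of \cite{CPV}. For any $n\le N$, dividing \eqref{eq:main} by $n$ shows that the normalized squared distance to the limit is $\cO(1/L)$.\\

\noindent\textbf{The depth condition.} In \cite{CPV}, Frobenius convergence for orthogonal weights is stated under the condition
\begin{equation}\label{eq:condition}
L\gtrsim(n^2/N)^{1/(1-\gamma)},\qquad\gamma\in(0,1),
\end{equation}
which says exactly that $n^2/(NL)\lesssim L^{-\gamma}$. Under this condition, for $N\ge N_0(L)$, \eqref{eq:two-bounds} and the triangle inequality give
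\[
\E\normF{\NTK-\widehat m\bI_n}^2\lesssim L^{-\gamma},\qquad
\E\,\Bigl\lVert\NTK-\frac{\rho_\infty^{\alpha\beta}}{A\sigma_w^2}\,\bI_n\Bigr\rVert_{\mathrm{op}}^2\lesssim L^{-\gamma}.
\]
The whole of \eqref{eq:main} is $\lesssim L^{-\gamma}$ if also $n\log^2L\lesssim L^{2-\gamma}$, in particular for fixed $n$. The second term of \eqref{eq:main} does not appear in \cite{CPV}, where first moments are replaced by their large-depth limits before being multiplied by $n$. The next example shows that this term is necessary, up to the logarithm.\\

\noindent\textbf{The sine network.} Take $\phi=\sin$ and $\alpha=\beta$, so that $A=\sigma_w=\rho_\infty^{\alpha\alpha}=1$. From $\cos^2=1-\sin^2$ we get $\chi_\ell=1-K_{\ell+1}^{\alpha\alpha}>0$, and \eqref{eq:mean} is solved exactly:
\[
\vartheta_L-1=(K_0^{\alpha\alpha}-1)\prod_{\ell=1}^{L-1}\chi_\ell .
\]
If $K_0^{\alpha\alpha}\ne1$, this never vanishes, and it has exact order $1/L$ by \eqref{eq:taylor} and \eqref{eq:s}. The squared Frobenius distance to $\bI_n$ is at least $n(\widehat m-1)^2$, and $\widehat m\simeq\vartheta_L$. For $n=\lfloor\sqrt N\rfloor$, the distance thus diverges with $N$ at every depth, although \eqref{eq:condition} holds. For unbounded $n$, convergence under \eqref{eq:condition} alone must therefore be understood after centering, after normalization, or in operator norm. All three versions were proved above.

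\section{Discussion}

\noindent\textbf{Summary.} The proportionality found in \cite{CPV} is a ratio of two growth rates. Each deep layer adds $\rho_\infty^{\alpha\beta}$ to $\vartheta_\ell/s_\ell$ and adds $A$ to $1/s_\ell$. With orthogonal weights, the non-scalar part of the NTK receives a squared norm $\cO(\ell^{-2})$ at layer $\ell$. A fraction $\cO(\ell^2/L^2)$ of it survives to depth $L$, which leaves $\cO(1/L)$ in total. The single bound \eqref{eq:entry} handles both the dependence between weights and activations and the passage to $n$ outputs.\\

\noindent\textbf{Limitations and perspectives.} Like the result of \cite{CPV}, ours concerns the sequential limit, and we do not estimate $N_0(L)$. We have not revisited the other findings of that paper, on the phase diagram, on Jacobian spectra, or on the growth of fluctuations under Gaussian weights. Since \eqref{eq:factor} holds at every width, it may help to make rigorous the saturation with depth that $1/N$ expansions and simulations show for orthogonal networks \cite{Day,Guillen}.

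\appendix
\section{Moment bounds and law of large numbers}

\noindent\textbf{Proof of F1.} Since $\psi$ is bounded and the input overlaps converge, $|\bh_\ell|^2\le CN$. Given $\bh_\ell$, each $z_{\ell,i}$ is distributed as $|\bh_\ell|$ times one coordinate of a uniform unit vector or of a $\mathcal N(0,\bI/N)$ vector. In both cases $\E[z_{\ell,i}^{2p}]\le(2p-1)!!\,C^p$.

Consider the Schatten norms $\|\bX\|_p=\bigl(\E\tr[(\bX\bX^\top)^{p/2}]\bigr)^{1/p}$ for $2\le p<\infty$. For $\bD_\ell^\alpha$ and $\bD_\ell^\beta$, each of them is bounded in $N$ by \textbf{R}. For $\bQ_\ell$, they equal $1$ in the orthogonal case. In the Gaussian case they are bounded because $\mathbb P(\|\bQ_\ell\|_{\mathrm{op}}>2+t)\le e^{-Nt^2/2}$ for $t>0$ (Theorem II.13 of \cite{DS}). H\"older's inequality gives
\[
\|\bX\bY\|_p\le\|\bX\|_{2p}\|\bY\|_{2p},\qquad \E|\tr\bX|^p\le\E\|\bX\|^p\le\|\bX\|_p^p .
\]
Boundedness of all these norms is therefore preserved by sums, products, transposes and $\bX\mapsto\bX^\circ$. The scalar terms in \eqref{eq:T} are bounded, so \textbf{F1} follows by induction on $\ell$.\\

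\noindent\textbf{Proof of F2.} We use the standard second-moment argument for exchangeable variables. Let $\bm\Sigma_\ell$ be the covariance matrix of $(u,v)$ under $\langle\cdot\rangle_\ell$. Put $\bH=(\bh_\ell^\alpha,\bh_\ell^\beta)\in\R^{N\times2}$ and $\bS=\bH^\top\bH/N$. We assume inductively that $\bS\to\bm\Sigma_\ell$ in probability, which is true for $\ell=1$.

Take a polar decomposition $\bH=\sqrt N\,\bU\bS^{1/2}$ with $\bU^\top\bU=\bI_2$; one exists even if $\bS$ is singular. Let $\bG$ be an independent $N\times2$ matrix of independent standard Gaussians. Given $\bH$, the matrix $\sqrt N\,\bQ_\ell\bU$ has the law of $\bG$ in the Gaussian case. In the orthogonal case it is $\sqrt N$ times a uniform orthonormal pair, and so has the law of $\bG(\bG^\top\bG/N)^{-1/2}$. In both cases the rows of $(\bz_\ell^\alpha,\bz_\ell^\beta)=\bQ_\ell\bH$ are exchangeable. Since $\bG^\top\bG/N\to\bI_2$, the first two rows converge in law to independent $\mathcal N(0,\bm\Sigma_\ell)$ vectors.

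Both marginals of $\mathcal N(0,\bm\Sigma_\ell)$ have densities, so $f$ is almost surely continuous under this law by \textbf{R}. The variables $f_i=f(z_{\ell,i}^\alpha,z_{\ell,i}^\beta)$ have bounded moments of every order. Hence $\E f_1\to\langle f\rangle_\ell$ and $\E[f_1f_2]\to\langle f\rangle_\ell^2$. By exchangeability, $\frac1N\sum_if_i\to\langle f\rangle_\ell$ in mean square. The choices $f=\psi(u)^2$, $\psi(u)\psi(v)$ and $\psi(v)^2$ give the induction hypothesis at layer $\ell+1$.

\end{document}
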